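\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bias}{\mathrm{Bias}}
\DeclareMathOperator{\tr}{tr}

\title{Can Width Replace Response Time?\\ A Staircase Law for In-Context Reward Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given response times, one linear-attention layer recovers an unseen reward vector in $\R^d$ without asymptotic bias, for every feature distribution with a known covariance. We ask how closely discrete feedback can match this guarantee when arbitrary nonlinear maps are allowed before and after the layer. The answer is a staircase. If the layer pools $d^\gamma$ numbers, with $\gamma>1$ not an integer, the minimax bias converges as $d\to\infty$ to a constant $b_{\lfloor\gamma\rfloor}$, which ordinary polynomial moments attain. Every step $b_k$ is positive for binary votes, for rating scales, and for response times recorded in finitely many bins. With $K$ votes per comparison and reward gaps at most $B$, we show that $b_k=(\Theta(B/k))^{(K+1)k}$ for $1\le B\le k$. The least width giving bias $\varepsilon$ is therefore $d^{\kappa}$ up to logarithmic factors, for an integer $\kappa\sim\log(1/\varepsilon)/((K+1)\log\log(1/\varepsilon))$. The lower bounds construct different users whose pooled states are exactly equal, so they hold at infinite precision.
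\end{abstract}

\section{Introduction}

Reward models in reinforcement learning from human feedback must serve people whose preferences were absent from the training data. In-context learning offers a way to do so: the model reads comparisons made by a new user and infers that user's reward with its weights fixed. Sun, Xu and Wei \cite{sun} analyze this idea for one linear-attention layer. With binary labels, their model remains biased however long the context is. With response times averaged over many annotators, the bias vanishes. The resulting predictor depends on the feature distribution only through its second moments.

Their negative result concerns a linear readout. The statistic pooled by their layer is an injective function of the reward vector, so a nonlinear readout could invert it. That inverse, however, depends on the entire feature distribution, and new users bring their own prompts. This suggests a question. \emph{Can any one-layer model, with arbitrary computation before and after attention, obtain from discrete feedback the guarantee that response time provides? If not, how much accuracy does a given width buy?}

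We answer both parts in high dimension. Here width means the number of real values pooled over the context, and the feature distribution is isotropic but otherwise unknown. Our first finding is that accuracy improves only near the widths $d,d^2,d^3,\dots$. Pooling all moments of degree at most $k$ takes $O(d^k)$ numbers. No encoder of width $d^{k+1}/\mathrm{polylog}(d)$ has asymptotically smaller bias, even by a constant factor. This bias is positive, so no polynomial width replaces response time. The conclusion also covers rating scales and coarse clocks, two natural candidates for the cheaper signals sought in \cite{sun}.

Our second finding is the height of the steps. With $K$ binary votes per comparison, the $k$-th step has height $(\Theta(B/k))^{(K+1)k}$, with absolute constants. Thus, at high accuracy, $K$ votes divide the exponent of the necessary width by $(K+1)/2$ relative to a single label. One exactly timed response gives zero bias at width $d$.

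\subsection*{Related Work}

\paragraph{Response times.}
Li et al.\ \cite{li} use the ratio of mean choice to mean response time in preference-based bandits, and \cite{sun} brings it to in-context learning. Echenique et al.\ \cite{ech} give an unbiased estimate of the reward gap from a single timed response. These results are our benchmark. We determine the cost of approaching it with discrete feedback.

\paragraph{One-layer in-context learning.}
Letey et al.\ \cite{letey} find an error floor for reduced linear attention with nonlinear teachers. Rysmakhanov et al.\ \cite{rys} recover the Bayes logit for Gaussian features and a fixed teacher norm. Gu et al.\ \cite{gu} compare nonlinearities placed before and after attention. These works and \cite{sun} analyze particular architectures, whereas we optimize over all encoders and readouts.

\paragraph{Summaries for logistic regression.}
Polynomial moments were proposed as approximate sufficient statistics by Huggins et al.\ \cite{pass}, with error geometric in the degree; see also \cite{zheng}. In our well-specified setting we obtain a superexponential rate, together with matching lower bounds for all pooled summaries. The space lower bounds of \cite{munteanu,dexter} count bits and concern the logistic loss on worst-case data sets.

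\paragraph{Proof techniques.}
Hiding moment-matched distributions in a random subspace is the method of Diakonikolas, Kane and Stewart \cite{dks}. Dagan and Feldman \cite{df} use moment matching against non-adaptive statistical queries. Such arguments make expectations close and let an oracle's tolerance hide the difference. We need exact equality, while preserving the feedback model and the covariance. Our first step is a reweighting in the spirit of the sign-rank bounds of Forster \cite{forster} and Razborov and Sherstov \cite{rs}, in a form adapted from Cohen et al.\ \cite[Lemma 1]{cohen}. We then construct an exact correction and use hypercontractivity to reach the sharp exponent. The step heights use the classical Hermite--Pad\'e forms for the exponential \cite{mahler}. Related coefficient inequalities on the exponential curve appear in \cite{cp}.

\section{One-Layer Framework for In-Context Reward Adaptation}

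\subsection{Human Feedback Model}

A comparison is described by the difference $\phi\in\R^d$ between the features of two responses. A user with reward vector $\theta$ has reward gap $s=\theta^\top\phi$. Fix $B>0$. A \emph{task} is a pair $(P,\theta)$, where $\theta\ne0$ and the feature law $P$ has a bounded, compactly supported density and satisfies
\[
\E_P\,\phi=0,\qquad \E_P\,\phi\phi^\top=I_d,\qquad |\theta^\top\phi|\le B\quad P\text{-a.s.}
\]
Let $\T_d$ be the set of tasks. Every task has $\|\theta\|\le B$.

The user returns feedback $z$, whose law depends only on $s$. We call the feedback \emph{admissible} if it takes finitely many values and the span of the functions $s\mapsto\PP(z\mid s)$ has a real-analytic basis $g_0\equiv1,g_1,\dots,g_K$ such that
\begin{equation}\label{eq:indep}
\sum_{j=0}^Kp_j(s)g_j(s)\equiv0\ \text{ with polynomials }p_j\quad\Longrightarrow\quad p_0=\dots=p_K=0.
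\end{equation}
This condition does not depend on the basis.

Write $\sigma(s)=1/(1+e^{-s})$. In the drift--diffusion model of \cite{sun}, a Brownian motion with drift $s$ starts at $0$ and first leaves $(-\frac12,\frac12)$ at time $t$. The side of exit is the choice, which equals $+1$ with the Bradley--Terry probability $\sigma(s)$ and $-1$ otherwise. The following examples are verified in Appendix \ref{apx:examples}.

\begin{proposition}[Examples]\label{prop:examples}
The following kinds of feedback are admissible:
\begin{enumerate}
\item[i.] $K$ independent Bradley--Terry votes, with $g_j(s)=\tanh^j(s/2)$;
\item[ii.] a rating $z\in\{0,\dots,K\}$ with $\PP(z\ge j\mid s)=\sigma(s-c_j)$, where $c_1<\dots<c_K$;
\item[iii.] a drift--diffusion choice together with the bin containing $t$, for any finite set of bin edges.
\end{enumerate}
\end{proposition}

\subsection{Architecture and Asymptotic Bias}

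A one-layer model of \emph{width} $m$ consists of an encoder $\psi(\phi,z)\in\R^m$ and a readout $D:\R^m\to\R^d$. The encoder is measurable and bounded on bounded sets. The readout is arbitrary. From $M$ independent demonstrations, the model predicts the gap of a query $\phi^q$ by
\[
D\Big(\frac1M\sum_{l=1}^M\psi(\phi^l,z^l)\Big)^{\!\top}\phi^q .
\]
The binary-label model of \cite{sun} has $\psi=z\phi$ and linear $D$. Multi-head linear attention with token-wise networks also has a pooled state, namely the entries of its key--value sums. Allowing nonlinear dependence on $\phi^q$ does not reduce the mean squared error under a fixed isotropic query law, because one can project the prediction onto linear functions.

As in \cite{sun}, we study the limit $M\to\infty$. The average then becomes the \emph{state} $h_\psi(P,\theta)=\E\,\psi(\phi,z)$. The minimax bias at width $m$ is
\[
\Bias_d(m)=\inf_{\psi,D\text{ of width}\le m}\ \sup_{(P,\theta)\in\T_d}\|D(h_\psi(P,\theta))-\theta\|.
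\]

\paragraph{Moment encoders.}
Choose functions $\chi_j$ with $\E[\chi_j(z)\mid s]=g_j(s)$. The degree-$k$ moment encoder $\psi_k$ lists $\phi^\beta\chi_j(z)$ for all multi-indices $|\beta|\le k$ and all $0\le j\le K$. Its width is $m_k(d)=(K+1)\binom{d+k}{k}$. Define
\[
b_k=\sup_{d\ge1}\ \inf_D\ \sup_{(P,\theta)\in\T_d}\|D(h_{\psi_k}(P,\theta))-\theta\|.
\]
The infimum is attained by returning the center of the smallest ball containing all reward vectors consistent with the state. The sequence $b_k$ is nonincreasing and at most $B$. It depends only on $B$ and the feedback.

\section{Limits of In-Context Reward Adaptation from Discrete Feedback}

Throughout this section the feedback is admissible and $k\ge1$. Put $C_k=4(4k+7)^2+4$; we have not optimized this constant. Our main tool says that an ambiguity left by moments is also left by every encoder that is not much wider. The proof is in Appendix \ref{apx:collision}.

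\begin{theorem}[Exact Collisions]\label{thm:collision}
Let $(A_1,\vartheta_1),\dots,(A_r,\vartheta_r)\in\T_n$ have the same state under $\psi_k$. There is $d_0$ with the following property. For every $d\ge d_0$ and every encoder $\psi$ on $\R^d$ of width
\[
m\le d^{k+1}/(\log d)^{C_k},
\]
there are tasks $(P_1,\theta_1),\dots,(P_r,\theta_r)\in\T_d$ with the same state under $\psi$. Their reward vectors are $\theta_a=(1+2^{-d})^{-1/2}U\vartheta_a$ for a linear isometry $U:\R^n\to\R^d$.
\end{theorem}

\subsection{The Staircase}

Theorem \ref{thm:collision} determines the limiting minimax bias (see Appendix \ref{apx:stair}).

\begin{theorem}[Staircase Law]\label{thm:stair}
If $m_k(d)\le m(d)\le d^{k+1}/(\log d)^{C_k}$ for all large $d$, then
\[
\lim_{d\to\infty}\Bias_d(m(d))=b_k>0.
\]
In particular, $\Bias_d(d^\gamma)\to b_{\lfloor\gamma\rfloor}$ for every non-integer $\gamma>1$.
\end{theorem}

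For example, an optimally designed encoder of width $d^{1.99}$ is asymptotically no better than the first moments. The lower bound holds whatever the training procedure.

\subsection{Trading Votes against Width}

For votes we can evaluate the steps. The case $K=1$ is ordinary binary feedback. The proof is in Appendix \ref{apx:height}.

\begin{theorem}[Height of the Steps]\label{thm:height}
There are absolute constants $c,C>0$ such that, for $K\ge1$ votes and $1\le B\le k$,
\[
\Big(\frac{cB}{k}\Big)^{(K+1)k}\le b_k\le\Big(\frac{CB}{k}\Big)^{(K+1)k}.
\]
\end{theorem}

\begin{corollary}[Necessary and Sufficient Width]\label{cor:width}
Fix $B\ge1$ and the number of votes $K$. For $0<\varepsilon<b_1$, let $\kappa=\min\{k:b_k\le\varepsilon\}$. For all large $d$, the least width with bias at most $\varepsilon$ lies between $d^\kappa/(\log d)^{C_{\kappa-1}}$ and $(K+1)\binom{d+\kappa}{\kappa}$. Moreover,
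\[
\kappa\sim\frac{\log(1/\varepsilon)}{(K+1)\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.
\]
\end{corollary}

\subsection{Geometric Interpretation}

Fix $\theta$ and let $P$ vary. The states form a convex set, and exact adaptation requires these sets to be disjoint for different $\theta$. They can all be disjoint if they are thin, which happens when the feedback satisfies an identity valid for every $P$. For moment encoders, such an identity would be a polynomial relation among the $g_j$. Condition \eqref{eq:indep} excludes these relations, and so nearby sets overlap. Theorem \ref{thm:height} measures how close the functions $e^{js}$ come to satisfying a relation. Theorem \ref{thm:collision} shows that other encoders cannot exploit information beyond degree $k$ in every direction until their width is nearly $d^{k+1}$.

\section{In-Context Reward Adaptation with Additional Information}

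The next proposition records three ways around the lower bound, all by elementary or known arguments (see Appendix \ref{apx:escape}).

\begin{proposition}\label{prop:escape}
\leavevmode
\begin{enumerate}
\item[i.] If $P$ is known to the readout, one binary label per comparison gives zero bias at width $d$.
\item[ii.] With $K$ votes, a linear readout at width $d$ has bias at most $4\varrho^{K+1}/(1-\varrho^2)$ on $\T_d$, where $\varrho=\tanh(B/4)$.
\item[iii.] With one choice and its exact response time, a linear readout at width $d$ has zero bias on $\T_d$ \cite{ech}. Here the encoder is integrable but need not be bounded in $t$.
\end{enumerate}
\end{proposition}

The positive result of \cite{sun} lets the number $K$ of annotators per comparison tend to infinity. By part (ii), votes alone suffice in that limit. Response time gives its advantage when $K$ is fixed and the feature law is unknown. Its source is the identity $\E[z\mid s]=2s\,\E[t\mid s]$ used in \cite{li,sun}, which is precisely a relation of the kind excluded by \eqref{eq:indep}. By Proposition \ref{prop:examples}(iii), no such relation survives finite binning.

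\section{Limitations}

Our results concern the population state. The lower bounds therefore apply to the long-context limit of every continuous readout. The optimal readout defining $b_k$ need not be continuous or efficient, and we give no finite-context rates or experiments. The dimension tends to infinity with $k$, $K$ and $B$ fixed, and the threshold $d_0$ from our proof is very large. The bounds are worst-case, with hard feature laws that depend on the encoder. They do not cover deeper networks or softmax attention, whose state is not a finite list of averages fixed in advance.

\section{Conclusion}

With discrete feedback and an unknown isotropic feature law, polynomial moments are asymptotically optimal for one-layer reward adaptation. Each improvement in accuracy costs almost a factor $d$ in width, and repeated votes make each improvement larger. At every polynomial width a positive bias remains, which one exact response time per comparison removes.

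\newpage
\appendix

\section{Proof of Proposition \ref{prop:examples}}\label{apx:examples}
\begin{proof}
(i) The span has basis $e^{js}/(1+e^s)^K$, $0\le j\le K$. It consists of the polynomials of degree at most $K$ in $\tanh(s/2)$. In a nontrivial sum $\sum_jp_j(s)e^{js}$, the last nonzero term dominates as $s\to\infty$, so the sum is not identically zero.

(ii) A relation $p_0+\sum_{j\ge1}p_j\sigma(s-c_j)=0$ extends meromorphically. It forces $p_j$ to vanish at all the poles $c_j+(2l+1)\pi\mathrm i$. Hence $p_j=0$ for $j\ge1$, and then $p_0=0$.

(iii) Let the edges be $0=T_0<T_1<\dots<T_r$. By Girsanov's theorem,
\[
\PP(\text{choice}=\pm1,\ t\le T_j\mid s)=\tfrac12e^{\pm s/2}L_j(s),\qquad L_j(s)=\E_{0}\big[e^{-s^2t/2}\mathbf 1_{t\le T_j}\big],
\]
where $\E_0$ refers to zero drift. Each $L_j$ is entire. The span is generated by $1$, $\sigma$ and the functions $e^{\pm s/2}L_j$. Suppose
\[
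p+q\sigma+\sum_{j=1}^r(p_je^{s/2}+q_je^{-s/2})L_j=0,
\]
and let $j$ be the largest index with $(p_j,q_j)\ne(0,0)$. For some $y_0\in\{0,\pi/2\}$, the polynomial $p_je^{\mathrm iy_0/2}+q_je^{-\mathrm iy_0/2}$ is nonzero. Take $s=\mathrm iy$ with $y=y_0+4\pi l\to\infty$. The exit time has full support in $(0,\infty)$. So for $T'\in(T_{j-1},T_j)$, the $j$-th term has modulus at least a constant times $e^{T'y^2/2}$. All other terms are bounded by a polynomial times $e^{T_{j-1}y^2/2}$, a contradiction. Thus all $p_j,q_j$ vanish, and $p=q=0$ by (i).
\end{proof}

\section{Proof of Theorem \ref{thm:collision}}\label{apx:collision}

Put $J=4k+7$ and $\eta=d^{-k-2}$, so that $C_k=4J^2+4$. Implied constants may depend on $k$, $B$, the feedback and the given tasks. They never depend on $d$ or $\psi$.

Let $\omega$ be uniform on the sphere of radius $\sqrt d$. Independently, let $\rho>0$ have $\rho^2$ uniform on $[1-2^{-d},1+2^{-d}]$. The law $\mu$ of $\phi=\rho\omega$ is centered and isotropic, with a bounded, compactly supported density. Norms and inner products of functions refer to $\mu$.

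A function of $\omega$ has \emph{order $\ell$} if it is orthogonal to all polynomials in $\omega$ of degree less than $\ell$. A finite-dimensional space $W$ of functions is \emph{$\Lambda$-flat} if $\|f\|_\infty^2\le\Lambda\|f\|_2^2$ for all $f\in W$. Lemmas \ref{lem:flat}--\ref{lem:rot} are proved in Appendix \ref{apx:lemmas}.

\begin{proof}
\textbf{Step 1: flatten the encoder.}
Expanding $\PP(z\mid s)$ in the basis $g_j$ gives
\begin{equation}\label{eq:state}
h_\psi(P,\theta)=\sum_{j=0}^K\E_P[f_j(\phi)g_j(\theta^\top\phi)],
\end{equation}
where the maps $f_j:\R^d\to\R^m$ do not depend on the task. Let $V\subset L^\infty(\mu)$ be the span of their coordinates, so $\dim V\le(K+1)m$. Let $Q$ be the space of polynomials in $\phi$ of degree at most two.

There is an absolute constant $c_0\in(0,1]$ with $\|q\|_1\ge c_0\|q\|_2$ on $Q$. To see this, write
\[
q=(a+a'\rho^2)+\rho\,v^\top\omega+\rho^2\,\omega^\top S\omega,\qquad \tr S=0.
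\]
The three terms are orthogonal. Each has $L^4$ norm at most an absolute constant times its $L^2$ norm: the first is affine in a uniform variable, and the others are covered by Lemma \ref{lem:hyper} with $\omega=\sqrt dRe_1$. H\"older's inequality $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$ gives the claim.

Apply Lemma \ref{lem:flat} to $V$, $Q$ and $V+Q$ with $\delta=c_0^2/9$. The resulting weight $w_0$ has $\|1-w_0\|_2\le c_0/3$. Hence, for $q\in Q$,
\[
|\E(1-w_0)q|\le\tfrac{c_0}3\|q\|_2,\qquad \|w_0q\|_1\ge\tfrac{2c_0}3\|q\|_2.
\]
The functional $w_0q\mapsto\E(1-w_0)q$ thus has norm at most $\frac12$ on a subspace of $L^1$. By Hahn--Banach it is represented by a function $\xi$ with $|\xi|\le\frac12$. Put $w=w_0(1+\xi)$. Then $0\le w\le\frac32$ and
\begin{equation}\label{eq:iso}
\E_\mu[wq]=\E_\mu q\qquad(q\in Q).
\end{equation}
Multiplication by $1+\xi$ increases flatness constants by at most a factor of $9$. Therefore the spaces
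\[
W_0=w(V+Q),\qquad W_1=\dots=W_K=wV,\qquad W_*=wQ
\]
are $O(m+d^2)$-flat, $O(m)$-flat and $O(d^2)$-flat, respectively. All are $O(d^{k+1})$-flat. Denote their orthogonal projections by $\Pi_j$ and $\Pi_*$.

\medskip\noindent\textbf{Step 2: lift the tasks to the sphere.}
Identify $A_a$ with a bounded density vanishing outside a compact subset of $\{u:|\vartheta_a^\top u|\le B\}$. Let $u$ be the first $n$ coordinates of $\omega$. Its density $p_d$ converges locally uniformly to the standard Gaussian density, and each of its moments is bounded in $d$. So $\alpha_a=A_a(u)/p_d(u)$ is $O(1)$ uniformly.

Given $u$, the remaining coordinates are uniform on a sphere of squared radius $d-\|u\|^2$. It follows that, for any polynomial $q$, $\E[q(\omega)\mid u]$ is a polynomial in $u$ of no larger degree. The order of a function of $u$ can therefore be checked against polynomials in $u$ alone. By the hypothesis, and because the $A_a$ are centered and isotropic:
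\begin{enumerate}
\item[(a)] $\alpha_1g_j(\vartheta_1^\top u)-\alpha_ag_j(\vartheta_a^\top u)$ has order $k+1$ for all $j$;
\item[(b)] $\alpha_1-\alpha_a$ has order $\max(k,2)+1$;
\item[(c)] $1-\alpha_1$ has order $3$.
\end{enumerate}

We also need functions that adjust the terms of \eqref{eq:state} one at a time. Choose $c_1>0$ such that each set $S_a=\{A_a\ge c_1\}$ has positive Lebesgue measure. The functions $u^\beta g_j(\vartheta_a^\top u)$, for $|\beta|<J$ and $0\le j\le K$, are linearly independent in $L^2(S_a)$. Indeed, a combination vanishing a.e.\ on $S_a$ vanishes everywhere by analyticity, and \eqref{eq:indep} applies on each line parallel to $\vartheta_a\ne0$.

Their Gram matrix is thus invertible, and it does not depend on $d$. Hence there are functions $H_{a,i}$, supported on $S_a$ and bounded uniformly in $d$, such that
\[
\int H_{a,i}(u)\,u^\beta g_j(\vartheta_a^\top u)\,du=\delta_{ij}\int u^\beta p_d(u)\,du\qquad(|\beta|<J,\ 0\le i,j\le K).
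\]
The functions $\zeta_{a,i}=H_{a,i}(u)/p_d(u)$ then satisfy:
\begin{enumerate}
\item[(d)] $|\zeta_{a,i}|\le O(1)\,\alpha_a$ pointwise, and $\zeta_{a,i}\,g_j(\vartheta_a^\top u)-\delta_{ij}$ has order $J$.
\end{enumerate}

\medskip\noindent\textbf{Step 3: rotate.}
Draw $R$ from Haar measure on $SO(d)$, and let $U$ consist of its first $n$ columns. From now on, evaluate the functions of Step 2 at $u=U^\top\omega$. The objects of Step 1 stay fixed. Put
\[
\theta_a=(1+2^{-d})^{-1/2}U\vartheta_a,\qquad \gamma_{a,j}=g_j(\theta_a^\top\phi).
\]
Wherever $\alpha_a>0$, we have $|\theta_a^\top\phi|\le B$ and $\gamma_{a,j}=g_j(\vartheta_a^\top u)+O(2^{-d})$.

Let $\mathbf W=W_0\oplus\dots\oplus W_K$. Define operators $\mathcal M_a:L^2(\mu)^{K+1}\to\mathbf W$ and vectors $\tau_a\in\mathbf W$ by
\[
(\mathcal M_aG)_j=\Pi_j\Big[\gamma_{a,j}\sum_{i=0}^K\zeta_{a,i}G_i\Big],\qquad
\tau_{a,j}=\Pi_j[\alpha_1\gamma_{1,j}-\alpha_a\gamma_{a,j}]+\delta_{j0}\Pi_*[1-\alpha_1].
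\]
Here we used $W_*\subset W_0$. Each $\mathcal M_a$ has norm $O(1)$.

Apply Lemma \ref{lem:rot}(i) to the functions in (d). Apply Lemma \ref{lem:rot}(ii) to (a) with $W_j$ for $j\ge1$, to (b) with $W_0$, and to (c) with $W_*$. The bound on $m$ gives the required flatness in each case. There are $O(1)$ applications, and the $O(2^{-d})$ errors are $o(\eta)$. So for large $d$ we can fix $R$ such that, for every $a$,
\begin{equation}\label{eq:good}
\big\|\mathcal M_a|_{\mathbf W}-\mathrm{Id}\big\|=O(\eta),\qquad
\tau_a=\tau_a^\flat+\tau_a^\sharp,\quad \|\tau_a^\flat\|_\infty=O(1/\log d),\quad \|\tau_a^\sharp\|_2=O(\eta).
\end{equation}

\medskip\noindent\textbf{Step 4: correct exactly.}
By \eqref{eq:good}, the restriction $\mathcal M_a|_{\mathbf W}$ has an inverse of norm at most $2$. Also,
\[
\tau_a-\mathcal M_a\tau_a^\flat=(\tau_a-\mathcal M_a\tau_a)+\mathcal M_a\tau_a^\sharp
\]
lies in $\mathbf W$ and has $L^2$ norm $O(\eta)$. Set
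\[
G_a=\tau_a^\flat+(\mathcal M_a|_{\mathbf W})^{-1}(\tau_a-\mathcal M_a\tau_a^\flat).
\]
Then $\mathcal M_aG_a=\tau_a$. By flatness, $\|G_a\|_\infty=O(1/\log d)+O(d^{(k+1)/2}\eta)=o(1)$. Define
\begin{equation}\label{eq:Pa}
\tilde\alpha_a=\alpha_a+\sum_i\zeta_{a,i}G_{a,i}=(1+o(1))\,\alpha_a,\qquad dP_a=w\tilde\alpha_a\,d\mu.
\end{equation}
The $o(1)$ is uniform by (d). Thus $P_a$ is a nonnegative measure with a bounded, compactly supported density, and $|\theta_a^\top\phi|\le B$ holds $P_a$-a.e.

The equation $\mathcal M_aG_a=\tau_a$ reads
\begin{equation}\label{eq:match}
\Pi_j[\tilde\alpha_a\gamma_{a,j}]=\Pi_j[\alpha_1\gamma_{1,j}]+\delta_{j0}\Pi_*[1-\alpha_1].
\end{equation}
Take $j=0$ and pair with $wq\in W_*$, where $q\in Q$. By \eqref{eq:iso},
\[
\int q\,dP_a=\langle wq,\alpha_1\rangle+\langle wq,1-\alpha_1\rangle=\E_\mu q.
\]
So $P_a$ is a centered isotropic probability measure, and $(P_a,\theta_a)\in\T_d$. Finally, pair \eqref{eq:match} with $wf\in W_j$, where $f\in V$. The right side does not depend on $a$, so neither does $\E_{P_a}[f\gamma_{a,j}]$. By \eqref{eq:state}, the states coincide.
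\end{proof}

\section{Proof of Theorem \ref{thm:stair}}\label{apx:stair}
\begin{proof}
\textbf{Positivity.}
By monotonicity we may assume $k\ge2$. Let $\mathcal I=[-B/2,B/2]$. Let $\mathcal F$ be the space of functions $F(s,s')=\sum_jp_j(s)g_j(s')$ with $\deg p_j\le k$. By analyticity and \eqref{eq:indep}, $\int_{\mathcal I}|F(s,s)|\,ds$ is a norm on this finite-dimensional space. Hence some $\epsilon\in(0,1]$ satisfies
\begin{equation}\label{eq:stable}
\int_{\mathcal I}|F(s,(1+\epsilon)s)-F(s,s)|\,ds\le\frac12\int_{\mathcal I}|F(s,s)|\,ds\qquad(F\in\mathcal F).
\end{equation}
For any such $\epsilon$, Hahn--Banach gives $\xi$ with $|\xi|\le\frac12$ and
\[
\int_{\mathcal I}(1+\xi(s))F(s,s)\,ds=\int_{\mathcal I}F(s,(1+\epsilon)s)\,ds\qquad(F\in\mathcal F).
\]
Taking $F=1,s,s^2$ shows that $(1+\xi)/B$ is a probability density on $\mathcal I$. Like the uniform density, it has mean zero and standard deviation $v=B/(2\sqrt3)$. Put $\phi=s/v$. The first density with $\theta=v$ and the uniform density with $\theta=(1+\epsilon)v$ give two tasks in $\T_1$ with the same $\psi_k$-state. Therefore
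\begin{equation}\label{eq:lower}
b_k\ge\epsilon B/(4\sqrt3)>0.
\end{equation}

\noindent\textbf{The limit.}
The moment encoder gives $\Bias_d(m(d))\le b_k$. Fix $0<b<b_k$. In some dimension $n$, the reward vectors consistent with some $\psi_k$-state lie in no closed ball of radius $b$. Equivalently, the closed balls of radius $b$ centered at these vectors have empty intersection. By compactness, the same holds for finitely many of them, $\vartheta_1,\dots,\vartheta_r$.

Apply Theorem \ref{thm:collision} to the corresponding tasks. Every readout returns a single vector on the $r$ resulting tasks. Projecting this vector onto the range of $U$ shows that its distance to some $\theta_a$ exceeds $(1+2^{-d})^{-1/2}b$. Thus $\liminf_d\Bias_d(m(d))\ge b$. Let $b\uparrow b_k$.
\end{proof}

\paragraph{Remark.}
For the pair used in \eqref{eq:lower}, formula \eqref{eq:Pa} gives $\frac13\le dP_1/dP_2\le2$ for large $d$. Any predictor $f$ therefore satisfies
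\[
\|\theta_1-\theta_2\|\le\|f-\theta_1^\top\phi\|_{L^2(P_1)}+\sqrt2\,\|f-\theta_2^\top\phi\|_{L^2(P_2)}.
\]
So a positive error floor remains when queries follow the same law as the demonstrations and the prediction is nonlinear in the query.

\section{Proof of Theorem \ref{thm:height} and Corollary \ref{cor:width}}\label{apx:height}

Here $c$ and $C$ are absolute constants that may change between occurrences. For votes, the elements of $\mathcal F$ can be written as
\begin{equation}\label{eq:F}
F(s,s')=\frac{\sum_{j=0}^Kp_j(s)e^{js'}}{(1+e^{s'})^K},\qquad\deg p_j\le k.
\end{equation}

\begin{proof}[Proof of the lower bound]
Assume $k\ge2$; the case $k=1$ follows from $b_1\ge b_2$. We find an explicit $\epsilon$ in \eqref{eq:stable}. Put $n=k+1$, $N=(K+1)n$, $f_j(s)=p_j(s)e^{js}$ and $f=\sum_jf_j$. We first show that
\begin{equation}\label{eq:component}
\int_{\mathcal I}|f_j|\le(Cn/B)^N\int_{\mathcal I}|f|.
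\end{equation}

Let $h=\pm B/(2N)$ and $\lambda_j=e^{jh}$. Since $K|h|\le\frac12$, we have $\lambda_j\le2$ and $|\lambda_i-\lambda_j|\ge|i-j||h|/2$. For a polynomial, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The Lagrange polynomial $\ell_j(X)=\prod_{i\ne j}(X-\lambda_i)/(\lambda_j-\lambda_i)$ satisfies
\[
\|\ell_j\|\le\frac{(6/|h|)^K}{j!(K-j)!}\le\frac{(12/|h|)^K}{K!}\le(Cn/B)^K.
\]
On the disc $|X-\lambda_j|\le|h|/4$ we have $|\ell_j|\ge2^{-K}$. Let $Y_j$ be the Taylor polynomial of degree $n-1$ of $\ell_j^{-n}$ at $\lambda_j$. Cauchy's estimate gives
\[
\|Y_j\|\le2^{Kn}\sum_{l<n}(12/|h|)^l\le C^N(n/B)^n.
\]
Thus $Z_j=\ell_j^nY_j$ has degree less than $N$ and norm at most $(Cn/B)^N$. By construction, $Z_j\equiv\delta_{ij}$ modulo $(X-\lambda_i)^n$ for each $i$.

Let $\mathsf Sf(s)=f(s+h)$. The operator $(\mathsf S-\lambda_i)^n$ annihilates $f_i$, so $f_j=Z_j(\mathsf S)f$. Use $h>0$ on the left half of $\mathcal I$ and $h<0$ on the right half. All shifted points then stay in $\mathcal I$, and integration gives \eqref{eq:component}.

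Each function $e^{js}/(1+e^s)^K$ is $K$-Lipschitz. On $\mathcal I$ we have $|p_j|\le e^{KB/2}|f_j|$ and $|f(s)|\le(2e^{B/2})^K|F(s,s)|$. Since $B\le n$, the left side of \eqref{eq:stable} is at most
\[
\frac{\epsilon BK}{2}\sum_j\int_{\mathcal I}|p_j|\le\epsilon\,(Cn/B)^N\int_{\mathcal I}|F(s,s)|\,ds.
\]
So \eqref{eq:stable} holds with $\epsilon=(cB/n)^N$, and \eqref{eq:lower} gives $b_k\ge(cB/k)^{(K+1)(k+1)}$. As $B/k\ge2^{-k}$, decreasing $c$ lets us replace the exponent by $(K+1)k$.
\end{proof}

\begin{proof}[Proof of the upper bound]
For $k<4$, use $b_k\le B\le3$ and enlarge $C$. Otherwise let $n$ be the largest even integer at most $k$, and put $N=(K+1)n$.

\medskip\noindent\textbf{Step 1: an approximate relation.}
Let $\Omega(\zeta)=\prod_{j=0}^K(\zeta-j)^n$. The residue of $e^{s\zeta}/\Omega(\zeta)$ at $j$ is $p_j(s)e^{js}$ for a real polynomial $p_j$ of degree less than $n$. Define $F$ by \eqref{eq:F} with these polynomials. The sum of the residues is a divided difference of $\zeta\mapsto e^{s\zeta}$ at $N$ nodes. By the mean value theorem for divided differences,
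\begin{equation}\label{eq:rem}
\mathcal R(s):=\sum_jp_j(s)e^{js}=\frac{s^{N-1}e^{s\xi}}{(N-1)!}\quad\text{for some }\xi=\xi(s)\in[0,K].
\end{equation}
Since $N$ is even, $\mathcal R(s)$ has the sign of $s$.

\medskip\noindent\textbf{Step 2: the relation detects a wrong gap.}
For $0\le l<K$, let $x_l=l+\frac12$ and
\[
H_l(s)=\frac1{2\pi}\int_{\R}\frac{e^{s(x_l+\mathrm iy)}}{\Omega(x_l+\mathrm iy)}\,dy.
\]
We have $\Omega(x_l+\mathrm iy)=\Omega(x_l)\prod_j(1+\mathrm iy/(x_l-j))^n$, and $\Omega(x_l)>0$ because $n$ is even. By Fourier inversion, $H_l(s)$ equals $e^{sx_l}/\Omega(x_l)$ times the density at $s$ of $\sum_j\Gamma_j/(x_l-j)$. Here the $\Gamma_j$ are independent, each a sum of $n$ independent standard exponentials. In particular $H_l\ge0$.

For $l=0$, take one exponential from $\Gamma_0$ and one from $\Gamma_1$. Their joint contribution has density $\frac14e^{-|s|/2}$. The remaining sum $X$ is independent of it and has $\E|X|\le2N$. Jensen's inequality and $\Omega(\frac12)\le(K!)^n$ give
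\begin{equation}\label{eq:H0}
H_0(s)=\frac{e^{s/2}\,\E e^{-|s-X|/2}}{4\,\Omega(1/2)}\ge\frac{e^{-|s|-N}}{4(K!)^n}.
\end{equation}

Close the contour to the left for $s\ge0$ and to the right for $s<0$. This gives
\[
\sum_{j\le l}p_j(s)e^{js}=H_l(s)+\mathbf 1_{s<0}\,\mathcal R(s).
\]
With $r=e^{s'-s}$, summation by parts now yields
\begin{equation}\label{eq:abel}
F(s,s')=\frac{\mathcal R(s)\,r^{K\mathbf 1_{s\ge0}}}{(1+e^{s'})^K}+\frac{(1-r)\sum_{l<K}H_l(s)r^l}{(1+e^{s'})^K}.
\end{equation}
By \eqref{eq:rem}, the first term has the sign of $s$ and modulus at most $|s|^{N-1}/(N-1)!$. The second term has the sign of $s-s'$. If $|s'|\le B<|s|$, these signs agree. If $|s'|\le B$ and $|s|\le2B$, then $(1-r)(s-s')\ge e^{-3B}(s-s')^2$.

Put $\delta=B^{N-1}/(N-1)!$. Combining these facts with \eqref{eq:H0} and $B\le2n$, we obtain
\begin{align}
|F(s,s)|&\le\delta &&(|s|\le B),\label{eq:diag}\\
(s-s')F(s,s')&\ge\lambda(s-s')^2\mathbf 1_{|s|\le2B}-\delta|s-s'| &&(s\in\R,\ |s'|\le B),\label{eq:mono}
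\end{align}
where $\lambda=C^{-N}(K!)^{-n}$.

\medskip\noindent\textbf{Step 3: compare two tasks.}
Let $(P,\theta)$ and $(P',\theta')$ have the same $\psi_k$-state, in any dimension. Write $s=\theta^\top\phi$, $s'=\theta'^\top\phi$ and $\Delta=\|\theta-\theta'\|$. Under both laws, $\E(s-s')^2=\Delta^2$. Since $k\ge4$,
\[
\E_{P'}[(s-s')^2s^2]=\E_P[(s-s')^2s^2]\le B^2\Delta^2.
\]
Hence $\E_{P'}[(s-s')^2\mathbf 1_{|s|\le2B}]\ge\frac34\Delta^2$. Each $(s-s')p_j(s)$ is a polynomial in $\phi$ of degree at most $k$. Equality of the states, with \eqref{eq:diag} and \eqref{eq:mono}, therefore gives
\[
\tfrac34\lambda\Delta^2-\delta\Delta\le\E_{P'}[(s-s')F(s,s')]=\E_P[(s-s')F(s,s)]\le\delta\Delta.
\]
Using $(K!)^n\le(K+1)^N$ and $N!\ge(N/e)^N$, we conclude that $\Delta\le8\delta/(3\lambda)\le(CB/n)^N$. A readout returning any consistent reward vector has at most this bias. Finally, $n\ge k-1$ and $1\le k/B\le2^k$, so $b_k\le(CB/k)^{(K+1)k}$.
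\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
We have $\kappa\ge2$ and $b_\kappa\le\varepsilon<b_{\kappa-1}$. The encoder $\psi_\kappa$ gives the upper bound. Theorem \ref{thm:stair} with $k=\kappa-1$ gives the lower bound, since $\Bias_d$ is nonincreasing. Positivity of the $b_k$ implies $\kappa\to\infty$ as $\varepsilon\to0$. By Theorem \ref{thm:height}, $\log(1/b_k)=(K+1)k\log k+O(k)$ for fixed $K$ and $B$. Thus $\log(1/\varepsilon)\sim(K+1)\kappa\log\kappa$, which inverts to the stated formula.
\end{proof}

\section{Proof of Proposition \ref{prop:escape}}\label{apx:escape}
\begin{proof}
(i) The encoder $z\phi$ has state $h(\theta)=\E_P[\tanh(\theta^\top\phi/2)\phi]$. Since $\tanh$ is strictly increasing and $P$ is isotropic, $(\theta-\theta')^\top(h(\theta)-h(\theta'))>0$ for $\theta\ne\theta'$. Take $D=h^{-1}$.

(ii) For $|s|\le B$, write $\tanh(s/2)=\tanh(B/2)\cos x$. Since $\tanh(B/2)=2\varrho/(1+\varrho^2)$, we have the classical Chebyshev expansion
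\[
s=\log\frac{1+2\varrho\cos x+\varrho^2}{1-2\varrho\cos x+\varrho^2}=4\sum_{j\text{ odd}}\frac{\varrho^j}{j}\cos jx.
\]
The terms with $j\le K$ form a polynomial of degree at most $K$ in $\tanh(s/2)$. This polynomial equals $\E[\chi(z)\mid s]$ for some $\chi$. The remainder $e(s)$ is at most $4\varrho^{K+1}/(1-\varrho^2)$ in modulus. With $\psi=\chi(z)\phi$ and $D$ the identity, isotropy bounds the bias by $\|\E[e(s)\phi]\|\le\sup|e|$.

(iii) Theorem 1 of \cite{ech}, with boundary $\frac12$, gives a function $\chi$ such that $\E[z\chi(t)\mid s]=s$ for all $s$. The encoder $z\chi(t)\phi$ has state $\E[\phi\phi^\top]\theta=\theta$.
\end{proof}

\section{Useful Lemmas}\label{apx:lemmas}

The first lemma adapts \cite[Lemma 1]{cohen} to a general measure and to several subspaces at once.

\begin{lemma}\label{lem:flat}
Let $V_1,V_2,V_3\subset L^\infty(\mu)$ have finite dimensions $n_1,n_2,n_3$, and let $\delta>0$. There is a function $0\le w_0\le1$ with $\E(1-w_0^2)\le\delta$ such that each $w_0V_i$ is $(3n_i/\delta)$-flat.
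\end{lemma}
\begin{proof}
Discard zero spaces. Let $F_i$ be a vector of basis functions for $V_i$, and put $\Lambda_i=3n_i/\delta$. For $\lambda>0$, minimize
\[
\E\log\Big(1+\sum_iF_i^\top S_iF_i\Big)+\sum_i\big(\lambda\tr S_i-\Lambda_i^{-1}\log\det S_i\big)
\]
over positive definite matrices $S_i$. The first term is continuous and nonnegative, and the second has compact sublevel sets. So a minimizer exists. With $v=(1+\sum_iF_i^\top S_iF_i)^{-1}$, stationarity gives
\[
\E[vF_iF_i^\top]+\lambda I=\Lambda_i^{-1}S_i^{-1}.
\]
Thus $\E(1-v)=\sum_i\tr(S_i\E[vF_iF_i^\top])\le\sum_in_i/\Lambda_i\le\delta$. For $f=c^\top F_i$, Cauchy--Schwarz gives
\[
vf^2\le(vF_i^\top S_iF_i)(c^\top S_i^{-1}c)\le\Lambda_i\big(\E[vf^2]+\lambda\|c\|^2\big).
\]
The resulting constraints, and $0\le v\le1$, are linear in $v$. They pass to a weak $L^2$ limit $v_0$ along a sequence $\lambda\to0$. Take $w_0=\sqrt{v_0}$.
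\end{proof}

The next lemma is a standard consequence of hypercontractivity.

\begin{lemma}\label{lem:hyper}
Let $d\ge3$, and let $f$ be a polynomial of degree at most $L$ in the entries of a Haar matrix $R\in SO(d)$. Then $\|f\|_q\le q^{2L^2}\|f\|_2$ for $q\ge2$.
\end{lemma}
\begin{proof}
In the Hilbert--Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$. Let $\mathcal L$ be its Laplacian. The Bakry--\'Emery and Gross theorems \cite[Chapter 5]{bgl} give $\|e^{t\mathcal L}g\|_q\le\|g\|_2$ when $e^{(d-2)t/2}=q-1$.

An orthonormal basis $\{X\}$ of the skew-symmetric matrices satisfies $-\sum_XX^2=\frac{d-1}2I$. On the $j$-th tensor power, $X$ acts as a sum of $j$ terms, so Cauchy--Schwarz bounds the corresponding Casimir operator by $j^2(d-1)/2$. Hence the polynomials of degree at most $L$ form an invariant space on which $-\mathcal L$ has eigenvalues at most $L^2(d-1)/2$. Taking $g=e^{-t\mathcal L}f$ gives $\|f\|_q\le(q-1)^{L^2(d-1)/(d-2)}\|f\|_2$.
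\end{proof}

The last lemma uses the notation of Appendix \ref{apx:collision}. For a function $\nu$ on the sphere, write $\nu^R(\phi)=\nu(R^\top\omega)$.

\begin{lemma}\label{lem:rot}
Let $W,W'$ be $O(d^{k+1})$-flat, let $\|\nu\|_2=O(1)$, and let $R$ be Haar on $SO(d)$. Each of the following conclusions holds with probability $1-O(1/d)$.
\begin{enumerate}
\item[(i)] If $\nu$ has order $J$, the map $f\mapsto\Pi_{W'}(\nu^Rf)$ has norm at most $\eta$ on $W$.
\item[(ii)] If $\nu$ has order $\ell\le J$ and $W$ is also $O(d^\ell/(\log d)^{C_k})$-flat, then $\Pi_W\nu^R=\tau^\flat+\tau^\sharp$ with $\|\tau^\flat\|_\infty\le1/\log d$ and $\|\tau^\sharp\|_2\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d\ge3$, the spaces of spherical harmonics of degree $j$ are inequivalent, absolutely irreducible representations of $SO(d)$. Their dimensions $N_j$ are nondecreasing and at least $\binom dj$. Let $\nu_j$ and $f_j$ be the harmonic components of $\nu$ and $\E[f\mid\omega]$. If $\nu$ has order $\ell\le J$, Schur orthogonality gives
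\begin{equation}\label{eq:schur}
\E_R\langle\nu^R,f\rangle^2=\sum_{j\ge\ell}\frac{\|\nu_j\|_2^2\|f_j\|_2^2}{N_j}=O(d^{-\ell})\|f\|_2^2.
\end{equation}
An orthonormal basis $(e_i)$ of a $\Lambda$-flat space satisfies $\sum_ie_i^2\le\Lambda$ a.e., as one sees by applying flatness to rational combinations. In particular, the dimension is at most $\Lambda$. Let $(e_i)$ and $(e_j')$ be orthonormal bases of $W$ and $W'$.

(i) By \eqref{eq:schur}, the expected squared Hilbert--Schmidt norm of the map is
\[
\sum_{i,j}\E_R\langle\nu^R,e_ie_j'\rangle^2=O(d^{-J})\sum_{i,j}\|e_ie_j'\|_2^2=O(d^{2k+2-J})=O(\eta^2/d).
\]
Apply Markov's inequality.

(ii) Split $\nu=\nu_{<}+\nu_{\ge}$ into harmonic degrees below $J$ and at least $J$. By \eqref{eq:schur},
\[
\E_R\|\Pi_W\nu_{\ge}^R\|_2^2=O(d^{k+1-J})=O(\eta^2/d).
\]
Let $X=\Pi_W\nu_<^R$. At a fixed point $\phi$, we have $X(\phi)=\langle\nu_<^R,\sum_ie_i(\phi)e_i\rangle$, which is a polynomial of degree less than $J$ in $R$. By \eqref{eq:schur} and flatness, $\E_RX(\phi)^2=O((\log d)^{-C_k})$ for a.e.\ $\phi$. Lemma \ref{lem:hyper} with $q=(2k+5)\log d$ gives, for large $d$,
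\[
(\E_R|X(\phi)|^q)^{1/q}=O\big((\log d)^{2J^2-C_k/2}\big)=O\big((\log d)^{-2}\big)\le\frac1{e\log d}.
\]
Consequently,
\[
\E_R\big[X(\phi)^2\mathbf 1_{|X(\phi)|>1/\log d}\big]\le(\log d)^{q-2}\,\E_R|X(\phi)|^q\le e^{-q}=\eta^2/d.
\]
Set $\tau^\flat=X\mathbf 1_{|X|\le1/\log d}$ and $\tau^\sharp=\Pi_W\nu^R-\tau^\flat$. Integrating over $\phi$ gives $\E_R\|\tau^\sharp\|_2^2=O(\eta^2/d)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
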